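# A Tight Error Floor for Differentially Private Federated Newton Iterations with Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedNew is a differentially private (DP) federated method that approximates a Newton direction with one ADMM step per round. For $n$ users, dimension $d$ and noise scale $\sigma$, its known guarantee bounds the mean squared error of this direction by $O(d\sigma^2/n)$ along a subsequence, with clipping ignored. We show that the correct order is $d\sigma^2/n^2$. Our bounds are non-asymptotic and allow non-convex losses and iterate-dependent Hessians. They hold with clipping active whenever $\sigma^2d$ is small compared to $n$, up to a logarithmic term, and a restriction of this kind is necessary. We also show that the published user-level privacy accounting fails, and we prove valid guarantees for the unchanged algorithms.

## Keywords

Differential Privacy, Federated Learning, ADMM, Newton's Method, Clipping, Secure Aggregation, Gaussian Filtering

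## 1 Introduction

Second-order information can speed up private optimization [9], but Hessians are expensive to transmit in federated learning (FL). The FedNew method of Elgabli et al. [7] keeps them local by approximating the Newton direction with one step of the alternating direction method of multipliers (ADMM). Krouka, Koskela and Kulkarni [13] add clipping and Gaussian noise to obtain DP-FedNew.

The main theorem of [13] bounds the squared error of the private direction by $O(d\sigma^2/n)$ for infinitely many rounds. This is the size of the noise added by a single user. The average of the users' noises is $n$ times smaller, and this gain is the reason for using secure aggregation.

Two features of the method make the gain hard to prove. Each user stores past noise in a dual variable and later multiplies it by an inverse Hessian, which depends on the same noise through the model. The result is then clipped. The terms that the server averages are therefore neither independent nor centered.

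We show that the gain is nevertheless fully realized. We follow the conditional means of the dual variables, as computed by an observer who sees the broadcasts and inspects only those users who come close to being clipped. These means obey the DP-FedNew recursion with much smaller noise.

**Our Contributions.**

- We improve [13, Theorem 8] by a factor $n$ and give a finite-time bound, for smooth non-convex losses and with clipping (Theorem 7). We assume nothing about the iterates or about gradient heterogeneity.
- Under the Polyak–Łojasiewicz condition, we bound the direction error and the excess loss at each round after a burn-in. A lower bound for the direction error matches up to a constant (Theorem 8). The restriction on the noise level cannot be dropped (Proposition 9).
- We give a counterexample to the user-level privacy accounting of [13] and prove valid user-level and record-level guarantees (Proposition 11 and Theorem 12).
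- We deduce that DP-FedNew attains optimal trusted-curator rates, up to logarithms in the user-level case (Corollaries 13 and 14).

## 2 Background

### 2.1 Differential Privacy

Two datasets are *user-level* neighbors if the data of one user is replaced. They are *record-level* neighbors if one record is added or removed. All users follow the protocol, and the adversary sees only the securely aggregated averages.

**Definition 1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in S)+\delta$ for all neighbors $D,D'$ and all measurable $S$. It is $\nu$-GDP [5] if this holds for all $\varepsilon\ge0$ with*
$$\delta=\delta_\nu(\varepsilon):=\Phi(-\varepsilon/\nu+\nu/2)-e^\varepsilon\,\Phi(-\varepsilon/\nu-\nu/2),$$
*where $\Phi$ is the standard normal distribution function.*

**Lemma 2** ([5] and [6, Theorem A.1]). *An adaptive composition of Gaussian mechanisms with sensitivity-to-noise ratios $\nu_1,\dots,\nu_T$ is $(\sum_k\nu_k^2)^{1/2}$-GDP. If $\varepsilon\in(0,1)$ and $\nu\le\varepsilon/\sqrt{2\log(1.25/\delta)}$, then $\delta_\nu(\varepsilon)\le\delta$.*

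### 2.2 Gaussian Conditioning

We need the basic step of the Kalman filter for conditionally Gaussian sequences [14, Chapter 13].

**Lemma 3.** *Given a $\sigma$-field $\mathcal F$, let $X$ be Gaussian with covariance $\Sigma\preceq bI$. Let $B$ be an $\mathcal F$-measurable matrix with $d$ rows, and put $S=\Sigma B^T(B\Sigma B^T)^+B\Sigma$. Given $\mathcal F$ and $BX$, the vector $X$ is Gaussian with covariance $\Sigma-S\preceq bI$. Given $\mathcal F$, the change in the conditional mean has law $\mathcal N(0,S)$.*

Since $0\preceq S\preceq\Sigma$ and $S$ has rank at most $d$, this change has mean square at most $bd$, whatever the dimension of $X$.

We also use the Chernoff bound for a centered Gaussian vector $X\in\mathbb R^d$ with covariance at most $bI$:
$$\mathbb P(\|X\|>t)\le 2^{d/2}e^{-t^2/(4b)}.\tag{2.1}$$

### 2.3 Related Methods

**Private ADMM.** Cyffers et al. [4] analyze private ADMM as a noisy contractive fixed-point iteration. Their federated bound on the squared distance to the fixed point has a leading term of order $1/n$. We use the same Douglas–Rachford form of ADMM.

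**Private second-order FL.** Recent methods use a fixed low-rank preconditioner [12], a preconditioner built by the server from released gradients [16], or one locally private Newton step [1]. None of them keeps noisy dual variables. We know of no improvement on the bound of [13] for DP-FedNew.

**Clipping.** Khirirat et al. [11] and Islamov et al. [10] show for first-order methods that clipping shifted gradients removes the clipping bias, and that clipping eventually stops. The dual variables play the role of their shifts. Our Lyapunov function and burn-in argument follow this idea.

## 3 DP-FedNew

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$. Fix $\alpha,\rho,\eta>0$ and put $\gamma=\alpha+\rho$. In round $k$, user $i$ computes a gradient $g_i^k$ and a Hessian or Hessian approximation $H_i^k$. Write $A_i^k=H_i^k+\gamma I$.

A *stack* is a tuple $u=(u_1,\dots,u_n)$ of vectors in $\mathbb R^d$. We identify a vector with the constant stack and write
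$$\bar u=\tfrac1n\sum_i u_i,\quad u^\perp=u-\bar u,\quad \langle u,w\rangle=\tfrac1n\sum_i u_i^Tw_i,\quad |u|^2=\langle u,u\rangle,\quad |u|_1=\tfrac1n\sum_i\|u_i\|.$$
Matrices act on stacks user by user. The target of round $k$ is the damped Newton direction
$$y^{k,*}=(\bar H^k+\alpha I)^{-1}\bar g^k .$$

### 3.1 User-Level Algorithm

Algorithm 1 of [13] starts from $y^0=0$, $\lambda^0=0$ and a fixed $\theta^1$, and iterates
$$\begin{aligned}
r_i^k&=g_i^k-\lambda_i^{k-1}+\rho y^{k-1}, & v_i^k&=\mathrm{clip}_C\big((A_i^k)^{-1}r_i^k\big), & \widetilde y_i^k&=v_i^k+E_i^k,\\
y^k&=\tfrac1n\textstyle\sum_i\widetilde y_i^k, & \lambda_i^k&=\lambda_i^{k-1}+\rho(\widetilde y_i^k-y^k), & \theta^{k+1}&=\theta^k-\eta y^k .
\end{aligned}\tag{3.1}$$
Here $\mathrm{clip}_C$ is the projection onto the ball of radius $C$. The noises $E_i^k\sim\mathcal N(0,s^2I)$ are independent, with $s^2=C^2\sigma^2/n$. We call the vectors $y^k$ the *broadcasts*. The mean square of the averaged noise is
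$$V:=\frac{ds^2}{n}=\frac{C^2\sigma^2d}{n^2}.$$
The *unclipped iteration* is (3.1) with $C=\infty$, arbitrary $s>0$, and $V=ds^2/n$.

We always have $\bar\lambda^k=0$. Put $z^k=y^k-\lambda^k/\rho$, and let $Ru=2\bar u-u$, which is an orthogonal reflection. Then
$$r^k=g^k+\rho z^{k-1},\qquad z^k=(z^{k-1})^\perp+R\widetilde y^k,\qquad y^k=\bar z^k.\tag{3.2}$$

### 3.2 Record-Level Algorithm

For Algorithm 2 of [13], let each user hold at most $m$ records and normalize sums by $m$, as in [13, Remark 5]. Per-example gradients are clipped to norm $C_1$. Per-example Hessian approximations are positive semidefinite and are clipped to Frobenius norm $\Delta_H<\gamma m$.

The update itself is not clipped. Instead, $r_i^k$ is shortened whenever its norm exceeds a constant $C_2$. The noise has $s=C\sigma/\sqrt n$, where now
$$C=\frac{C_1}{\gamma m}+\frac{\Delta_HC_2}{\gamma^2m-\gamma\Delta_H}.\tag{3.3}$$
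Until the first shortening, this algorithm is the unclipped iteration.

## 4 Convergence Analysis

Theorem 8 of [13] takes $C=1$ and assumes that clipping never occurs. It concludes that, for a constant $\beta_2>0$,
$$\mathbb E\|y^\ell-y^{\ell,*}\|^2\le\frac{\gamma}{\beta_2}\,nV\qquad\text{for infinitely many }\ell.\tag{4.1}$$
It also needs an inequality between successive iterates and a Lipschitz-type condition, stated there as (F.12) and (F.1). We use the following assumption throughout this section.

**Assumption 4.**

- (a) *Each $H_i^k$ is a measurable function of the data of user $i$ and the earlier broadcasts, and $0\preceq H_i^k\preceq\Lambda I$.*
- (b) *We have $g_i^k=\nabla f_i(\theta^k)$, each $\nabla f_i$ is $L$-Lipschitz, and $f^*=\inf f>-\infty$.*
- (c) *With $\Gamma=\gamma+\Lambda$, the learning rate satisfies $\eta\le\alpha\rho/(8L\Gamma)$.*

Part (a) covers exact Hessians of convex losses, clipped Hessians and feature covariances, and it requires no continuity. Part (c) does not involve $n$ or $C$. It allows $\eta=1$ when $\alpha=\rho\ge\max\{\Lambda,24L\}$.

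Put $\chi=\Gamma/\gamma$ and $\tau=\max\{\gamma/\alpha,\Gamma/\rho\}$. The letters $c$ and $K$ denote sufficiently small and sufficiently large positive constants. Unless stated otherwise, they depend only on an upper bound for $\tau$.

### 4.1 Auxiliary Results

The first lemma is deterministic and holds at every clipping level. Define $e^k=(r^k)^\perp$, $P_k=\langle r^k,v^k\rangle\ge0$, and the Lyapunov function
$$\Psi_k=\frac{f(\theta^k)-f^*}{\eta}+\frac\rho2\|y^{k-1}\|^2+\frac1{2\rho}|e^k|^2 .$$

**Lemma 5.** *Run (3.1) with arbitrary stacks $\xi^k$ in place of $E^k$. With $\rho'=\rho+\alpha/8$,*
$$\Psi_{k+1}\le\Psi_k-\frac{5\alpha}{8\gamma}P_k-\frac\rho2\|y^k-y^{k-1}\|^2+\langle2\rho'v^k-r^k,\xi^k\rangle+\rho'|\xi^k|^2+\frac{\alpha}{4\Gamma}|r^k|_1\|\bar\xi^k\| .$$

For the true noise, $\mathbb E|E^k|^2=nV$, so Lemma 5 alone gives only the order in (4.1). The next lemma reproduces the broadcasts with smaller noise.

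**Lemma 6.** *On the probability space of the noise there are a filtration $(\mathcal F_k)$ and $\mathcal F_{k+1}$-measurable stacks $\xi^k$ with the following properties. Call (3.1) with $\xi^k$ in place of $E^k$ the filtered run.*

1. *$\mathbb E[\xi^k\mid\mathcal F_k]=0$ and $\mathbb E[\|\bar\xi^k\|^2\mid\mathcal F_k]\le\tau V$.*
2. *With $P_{k+1}$ evaluated in the filtered run,*
$$\mathbb E|\xi^k|^2\le\tau V+\frac{8\chi\tau\,ds^2}{\gamma C^2}\,\mathbb EP_{k+1}.$$
3. *The filtered run and the true run have the same first $T$ broadcasts, except with probability at most $nT\,2^{d/2}e^{-C^2/(16\tau s^2)}$.*

The hidden state has dimension $nd$, while a broadcast reveals only $d$ dimensions. This gives the term $\tau V$. Inspecting a user reveals $d$ more dimensions, and that user's own contribution to $P_{k+1}$ pays for the inspection.

Conditioning on adaptively chosen linear observations is a classical device [3, 14]. To our knowledge, its use to handle clipping in this way is new.

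### 4.2 Main Results

**Theorem 7.** *Let $C\in(0,\infty]$ and $T\ge1$, and suppose that*
$$s^2\big(d+\log(nT)\big)\le cC^2.\tag{4.2}$$
*Then*
$$\frac1T\sum_{k=1}^T\mathbb E\min\Big\{\|y^k-y^{k,*}\|^2+\frac{\|\nabla f(\theta^k)\|^2}{\rho^2},\ C^2\Big\}\le K\Big(\frac{\Psi_1}{\rho T}+V\Big).$$

For the unclipped iteration, which is the object of (4.1), condition (4.2) and the truncation both disappear. In particular,
$$\liminf_{\ell\to\infty}\mathbb E\|y^\ell-y^{\ell,*}\|^2\le KV,$$
which improves (4.1) by a factor $n$ at every noise level.

With clipping, (4.2) reads $\sigma^2(d+\log(nT))\le cn$. Up to the constant and the logarithm, this is the range in which (4.1) is smaller than $C^2$.

The next theorem controls individual rounds and has no truncation. Put
$$Y_k=\|y^k-y^{k,*}\|^2+\frac{f(\theta^k)-f^*}{\eta\rho}.$$

**Theorem 8.** *Suppose also that $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu>0$, and let $c$ and $K$ depend on $\eta\mu/\rho$ as well.*

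- (a) *The unclipped iteration satisfies $\mathbb EY_k\le K(e^{-ck}\Psi_1/\rho+V)$ for all $k$.*
- (b) *Let $C<\infty$. Suppose that (4.2) holds with $T=k$ and that*
$$k\ge K\Big(1+\frac{\max_i\|\nabla f_i(\theta^1)\|}{\rho C}+\frac{\Psi_1}{\rho C^2}\Big).$$
*Then $\mathbb EY_k\le K(C^2e^{-ck}+V)$.*
- (c) *For every $C$ and $k$, we have $\mathbb E\|y^k-y^{k,*}\|^2\ge V$.*

The error floor is therefore $\Theta(C^2\sigma^2d/n^2)$, and gradient heterogeneity affects only the burn-in. This floor fails when $\sigma^2d/n$ is large.

**Proposition 9.** *Let $f_i(\theta)=\|\theta\|^2/2$, $H_i^k=I$, $\alpha=\rho=C=1$ and $\eta=1/24$. For every $B>0$ there are $j$ and $x_0$ such that $\mathbb E\|y^k-y^{k,*}\|^2\ge BV$ whenever $k>j$ and $\sigma^2d/n\ge x_0$.*

**Remark 10.** Read literally, condition (F.1) of [13] forces each $f_i$ to be affine, as one sees by taking $y_1=y_2=0$ there. Affine losses need not be bounded below, but the improvement holds for them too. The unclipped error satisfies $y^k-y^*=(\rho/\gamma)(y^{k-1}-y^*)+\bar E^k$, so its mean square has a limit of at most $\tau V$.

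## 5 Privacy Analysis

The accounting in [13] treats each round as a Gaussian mechanism and regards $\lambda_i^{k-1}$ as an earlier output. For user replacement, this would give $(2\sqrt T/\sigma)$-GDP. However, $\lambda_i^{k-1}$ depends on individual messages, which secure aggregation hides, so Lemma 2 does not apply in this way. At the user level the conclusion is false, even for a single released model.

**Proposition 11.** *Fix $\sigma_0>0$, and let $\sigma=\sigma_0\sqrt T$ and $n=T^2$. There are user-level neighbors with one-dimensional quadratic losses for which the total variation distance between the two laws of $\theta^T$ tends to $1$ as $T\to\infty$.*

The following guarantees hold for all datasets and need only Assumption 4(a).

**Theorem 12.**

- (a) *The first $T$ broadcasts of the user-level algorithm are $(2T^{3/2}/\sigma)$-GDP.*
- (b) *For the record-level algorithm, let $p\in(0,1)$ and $\omega=s\sqrt{2d+4\log(nT/p)}$. Suppose that $C_2\ge5\chi\tau(C_1+\gamma\omega)$. On an event $\mathcal G$ of probability at least $1-p$, no shortening occurs in the first $T$ rounds. The first $T$ broadcasts are $\big(\varepsilon,\ \delta_\nu(\varepsilon)+(1+e^\varepsilon)p\big)$-DP with $\nu=\chi\sqrt T/\sigma$.*

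Thus the record-level formula of [13] holds under this condition on $C_2$, with $\sigma$ replaced by $\sigma/\chi$ and a small increase in $\delta$. On $\mathcal G$, that algorithm coincides with the unclipped iteration of Theorem 7.

In the corollaries, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$ are the budget for the whole run.

**Corollary 13.** *In the setting of Theorem 8, fix $\alpha,\rho,\eta,\Lambda,\mu,C$ and a bound on $\max_i\|\nabla f_i(\theta^1)\|$, and let all constants depend on them. Suppose that $n\varepsilon^2\ge K(d+\log n)\log^3(n)\log(1/\delta)$. For a suitable $T=\Theta(\log n)$ and $\sigma$, the user-level algorithm is $(\varepsilon,\delta)$-DP and*
$$\mathbb EY_T=O\Big(\frac{d\log^3(n)\log(1/\delta)}{n^2\varepsilon^2}\Big).$$

This is optimal up to logarithms. For $f_i(\theta)=\|\theta-x_i\|^2/2$ with $\|x_i\|\le1$ and $\delta=o(1/n)$, even a trusted curator has worst-case excess loss $\Omega(\min\{1,d/(n^2\varepsilon^2)\})$ [2].

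**Corollary 14.** *Let the per-example losses be convex, $C_1$-Lipschitz and $L$-smooth, and let $f$ have a minimizer within distance $B$ of $\theta^1$. Suppose that $\gamma m\ge2\Delta_H$ and that $H_i^k$ does not depend on $k$, as in the feature covariance variant of [13]. Put $\Lambda=\Delta_H$ and*
$$\beta=\frac{\sqrt{d\log(1/\delta)}}{nm\varepsilon},\qquad T=\Big\lceil\frac{K(1+LB/C_1)}{\beta}\Big\rceil,\qquad\eta=\frac{\rho B}{C_1\beta T},$$
$$\sigma=\frac{\chi\sqrt{2T\log(2.5/\delta)}}{\varepsilon},\qquad C_2=10\chi\tau C_1\Big(1+\frac{\gamma}{\Delta_H}\Big).$$
*If $m\sqrt n\,(1+\gamma/\Delta_H)\ge K\sigma\sqrt{d+\log(nT/\delta)}$, then the record-level algorithm is $(\varepsilon,\delta)$-DP. For an event $\mathcal G$ of probability at least $1-\delta$,*
$$\mathbb E\Big[\Big(f\Big(\tfrac1T\sum_{k=1}^T\theta^k\Big)-f^*\Big)\mathbf 1_{\mathcal G}\Big]\le KC_1B\beta .$$

The quantity $C_1B\beta$ is the classical trusted-curator rate for convex Lipschitz losses [2]. The last hypothesis holds for large local datasets. It can also always be met by taking $\alpha=\rho$ large, which keeps $\tau\le3$.

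## 6 Concluding Remarks

The users' noises in DP-FedNew average out completely, despite hidden dual variables, varying Hessians and clipping. The error floor has order $d\sigma^2/n^2$, and with corrected accounting the method reaches trusted-curator rates.

Our tightness claims concern $n$, $d$ and $\sigma$. We have not optimized the dependence on $\tau$ or on the condition number. We do not know whether the logarithm in (4.2) is needed. The utility rates of Section 5 are also attainable by first-order methods, and we do not prove that DP-FedNew needs fewer rounds than they do.

## A Proof of Lemma 5 (Lyapunov Inequality)

We drop the round index and mark the next and previous rounds by $+$ and $-$. Appendices A and B allow any deterministic initial state with $\bar\lambda^0=0$.

**Properties of clipping.** Put $\varphi(t)=\min\{t/\gamma,C\}$. For each user,
$$\|v_i\|\le\varphi(\|r_i\|),\qquad\gamma\|v_i\|^2\le r_i^Tv_i,\qquad\|r_i\|\,\varphi(\|r_i\|)\le\chi\,r_i^Tv_i.\tag{A.1}$$
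To see this, write $v_i=tA_i^{-1}r_i$ with $t\in(0,1]$. The first two inequalities follow from $A_i\succeq\gamma I$. For the third, if $t=1$ then $r_i^Tv_i\ge\|r_i\|^2/\Gamma$. If $t<1$, then $r_i^Tv_i=C\,r_i^TA_i^{-1}r_i/\|A_i^{-1}r_i\|\ge C\|r_i\|/\chi$.

Since $\varphi$ is nondecreasing, Chebyshev's sum inequality gives
$$|r|_1|v|_1\le\frac1n\sum_i\|r_i\|\,\varphi(\|r_i\|)\le\chi P.\tag{A.2}$$
For $0\le b\le C/2$ we have $tb\le t\varphi(t)/2+\gamma b^2/2$, as one checks separately for $t\le\gamma C$ and $t>\gamma C$. Hence
$$b\,|r|_1\le\chi P/2+\gamma b^2/2.\tag{A.3}$$

**One round.** Let $u=v+\xi$, so that $y=\bar u$. Let $h=g^+-g$, so that $\|h_i\|\le\eta L\|y\|$ and $e^+=e-\rho u^\perp+h^\perp$. The three parts of $\Psi$ change as follows:
$$\begin{aligned}
\frac{f(\theta^+)-f(\theta)}\eta&\le-\bar g^Ty+\frac{\eta L}2\|y\|^2,\\
\frac\rho2\big(\|y\|^2-\|y^-\|^2\big)&=-\rho\,y^Ty^-+\rho\|y\|^2-\frac\rho2\|y-y^-\|^2,\\
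\frac{|e^+|^2-|e|^2}{2\rho}&\le-\langle e,u\rangle+\frac{\eta L}\rho|e|_1\|y\|+\rho|u^\perp|^2+\frac{\eta^2L^2}\rho\|y\|^2 .
\end{aligned}$$
We have $r=e+\bar g+\rho y^-$ and $|e|_1\le2|r|_1$. Assumption 4(c) gives $\eta L/2+\eta^2L^2/\rho\le\alpha/8$. Adding the three lines,
$$\Psi^+-\Psi\le-\langle r,u\rangle+\rho'|u|^2+\frac\alpha{4\Gamma}|r|_1\|y\|-\frac\rho2\|y-y^-\|^2 .$$
Substitute $u=v+\xi$ and use $\|y\|\le|v|_1+\|\bar\xi\|$. By (A.1) and (A.2), the parts of the first three terms that do not involve $\xi$ total at most
$$\Big(-1+\frac{\rho'}\gamma+\frac\alpha{4\gamma}\Big)P=-\frac{5\alpha}{8\gamma}P .$$
The remaining terms are those in the statement. □

## B Proof of Lemma 6 (Filtered Run)

Put $J_i^k=\rho(A_i^k)^{-1}$. Its spectrum lies in $[\rho/\Gamma,\rho/\gamma]\subset[1/\tau,1-1/\tau]$.

We construct an *auxiliary run*, driven by the true noise, in which only the users in a set $I_k$ clip in round $k$. In this proof, unmarked variables belong to the auxiliary run. We construct $\mathcal F_k\subset\sigma(E^1,\dots,E^{k-1})$ at the same time and maintain three properties:

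- The set $I_k$, the broadcasts before round $k$, and the vectors $z_i^{k-1}$ for $i\in I_k$ are $\mathcal F_k$-measurable.
- Given $\mathcal F_k$, the vector $z^{k-1}\in\mathbb R^{nd}$ is Gaussian with covariance at most $\tau s^2I$.
- For $i\notin I_k$, the vector $\check r_i^k=\mathbb E[r_i^k\mid\mathcal F_k]$ has norm at most $\gamma C/2$.

For $k=1$, take $\mathcal F_1$ trivial and $I_1=\{1,\dots,n\}$.

**Update.** The quantities $g^k$ and $J^k$ are $\mathcal F_k$-measurable. Let $x=z^{k-1}-\mathbb E[z^{k-1}\mid\mathcal F_k]$. Then $x_i=0$ for $i\in I_k$, and the other users act linearly. Therefore $v^k-\mathbb E[v^k\mid\mathcal F_k]=J^kx$. Also $\bar x=0$, so $Rx=-x$. By (3.2),
$$z^k-\mathbb E[z^k\mid\mathcal F_k]=R\big((J^k-I)x+E^k\big).$$
Given $\mathcal F_k$, this vector is Gaussian with covariance at most $\big((1-1/\tau)^2\tau+1\big)s^2I\preceq\tau s^2I$.

**Observations.** First observe $y^k=\bar z^k$, which determines $g^{k+1}$. Then repeat the following step. Among the users not yet inspected in this round, find the first for whom the current conditional mean of $r_i^{k+1}$ has norm above $\gamma C/2$, and observe $z_i^k$. Stop when there is no such user.

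Let $I_{k+1}$ be the set of inspected users, and let $\mathcal F_{k+1}$ be the information at the end. Pad the procedure with empty observations so that it has $n+1$ steps. Every step is of the form in Lemma 3, so the three properties hold for $k+1$.

**The reduced noise.** Define
$$\check z^k=\mathbb E[z^k\mid\mathcal F_{k+1}],\qquad\xi^k=R\big(\check z^k-\mathbb E[z^k\mid\mathcal F_k]\big).$$
For every user,
$$\mathbb E[v_i^k\mid\mathcal F_k]=\mathrm{clip}_C\big((A_i^k)^{-1}\check r_i^k\big)=:\check v_i^k .$$
For $i\in I_k$ this holds because $r_i^k$ is known. For $i\notin I_k$ it holds because the argument of the clipping has norm at most $C/2$. Consequently,
$$\check r^k=g^k+\rho\check z^{k-1},\qquad\check z^k=(\check z^{k-1})^\perp+R(\check v^k+\xi^k),$$
and the average of $\check z^k$ is $y^k$. Thus $\check z$ is the filtered run, and it has the same broadcasts as the auxiliary run.

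**Size of the reduced noise.** The stack $R\xi^k$ is the sum of the martingale increments produced by the observations. By Lemma 3, each nonempty observation has conditional mean square at most $\tau s^2d/n=\tau V$ in the norm $|\cdot|$. Only the first observation changes the average over users. This proves part 1. Orthogonality of the increments gives
$$\mathbb E|\xi^k|^2\le\tau V\,(1+\mathbb E\,\#I_{k+1}).$$

A Gaussian vector is at least as long as its mean with probability at least $1/2$, by symmetry about the mean. Each inspection therefore reveals $\|r_i^{k+1}\|>\gamma C/2$ with conditional probability at least $1/2$. In that case $\check r_i^{k+1}=r_i^{k+1}$, and by (A.1) the user contributes at least $\gamma C^2/(4\chi n)$ to the filtered $P_{k+1}$. Hence
$$\mathbb E\,\#I_{k+1}\le\frac{8\chi n}{\gamma C^2}\,\mathbb EP_{k+1},$$
which proves part 2.

**Comparison with the true run.** Suppose that $\|x_i\|\le C/2$ for all users in the first $T$ rounds. Then $\|r_i^k\|\le\gamma C$ for $i\notin I_k$, so the omitted clipping would have had no effect. By induction, the auxiliary run equals the true run. Part 3 follows from (2.1) and a union bound. □

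## C Proofs of the Convergence Results

Put $q_k=\|\bar v^k-y^{k-1}\|$ and $Z_k=P_k+\rho q_k^2$. In any run, $\gamma\|\bar v\|\le|r|_1$ and $\bar r=\bar g+\rho y^-$. Hence
$$\rho\|y^-\|\le|r|_1+\rho q,\qquad\alpha\|y^{k,*}\|\le\|\bar g\|\le2|r|_1+\rho q.\tag{C.1}$$
Smoothness gives $\|\bar g\|^2\le2L(f-f^*)$, and we have $\eta L\le\rho$. Therefore
$$|e|^2+\|\bar g\|^2+\rho^2\|y^-\|^2\le2\rho\Psi,\qquad P\le|r|^2/\gamma\le4\Psi.\tag{C.2}$$

### C.1 Proof of Theorem 7

Apply Lemma 5 to the filtered run and condition on $\mathcal F_k$. The term linear in $\xi^k$ has mean zero, and $\mathbb E[\|y^k-y^{k-1}\|^2\mid\mathcal F_k]\ge q_k^2$.

By (4.2), $b=\sqrt{\tau V}\le C/2$. By (A.3), the last term in Lemma 5 then has conditional mean at most $\alpha P_k/(8\gamma)+\alpha\tau V/8$. Part 2 of Lemma 6 gives
$$\mathbb E\Psi_{k+1}\le\mathbb E\Psi_k-\frac\alpha{2\gamma}\mathbb EZ_k+\gamma\tau V+\frac{8\chi\tau\,ds^2}{C^2}\,\mathbb EP_{k+1}.\tag{C.3}$$
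All terms are finite, because $\mathbb E|\xi^k|^2\le(n+1)\tau V$ and the update has linear growth.

For small $c$, the last coefficient in (C.3) is at most $\alpha/(4\gamma)\le1/4$. Sum over $k$ and use $P_{T+1}\le4\Psi_{T+1}$ to obtain
$$\frac1T\sum_{k=1}^T\mathbb EZ_k\le\frac{4\gamma}\alpha\Big(\frac{\Psi_1}T+\gamma\tau V\Big).\tag{C.4}$$

Split the users according to whether $\|r_i\|\le\gamma C$. Then (A.1) gives $|r|_1\le\sqrt{\Gamma P}+\chi P/C$. Treating $P\le\rho C^2$ and $P>\rho C^2$ separately, we get
$$\min\{|r|_1^2/\rho^2,\ C^2\}\le KP/\rho .$$
By (C.1) and $y^k=\bar v^k+\bar\xi^k$, the minimum in the theorem is at most $K(Z_k/\rho+\|\bar\xi^k\|^2)$. With (C.4) and part 1 of Lemma 6, this proves the bound for the filtered run.

That minimum is a function of the broadcasts and is at most $C^2$. If $C=\infty$, the two runs have the same broadcasts. Otherwise, let $t=C^2/(16\tau s^2)$, so that $t\ge4(d+\log(nT))$ for small $c$. Passing to the true run costs at most
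$$C^2\,nT\,2^{d/2}e^{-t}\le\frac{C^2e^{-t/2}}n\le\frac{C^2}{nt}\le16\tau V.\qquad\square$$

### C.2 Proof of Theorem 8

For (c), note that $\bar E^k$ is centered, has mean square $V$, and is independent of $\bar v^k-y^{k,*}$.

If $\max_i\|r_i\|\le\gamma C$, then $|r|^2\le\Gamma P$. Together with (C.1) and the Polyak–Łojasiewicz inequality, this gives
$$\Psi\le KZ.\tag{C.5}$$
For $C=\infty$, inequality (C.3) thus becomes $\mathbb E\Psi_{k+1}\le(1-c)\,\mathbb E\Psi_k+\gamma\tau V$ in the filtered run. By (C.2), $\mathbb EY_k\le K(\mathbb E\Psi_k/\rho+V)$. This proves (a), for any deterministic initial state with $\bar\lambda^0=0$.

For (b), we may assume that $\rho=C=1$. To reduce to this case, replace $f_i(\theta)$ by $f_i(C\theta)/(\rho C^2)$, divide $H,\alpha,\rho$ by $\rho$, and divide $\theta,y,s$ by $C$.

Let $\omega>0$ be a small constant, fixed below. Let $\mathcal G_j$ be the event that $\|E_i^l\|\le\omega$ for all $i$ and all $l\le j$.

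**Clipping stops.** Consider a round of the true run in which all noises have norm at most $\omega$. The last three terms in Lemma 5 total at most $4\omega|r|_1+\gamma\omega^2$. Apply (A.3) with $b=16\Gamma\omega/\alpha$, and use $\|y-y^-\|^2\ge q^2/2-\omega^2$. This gives
$$\Psi^+\le\Psi-\frac\alpha{4\gamma}Z+K\omega^2.$$

Put $M=\max\{1/4,\max_i\|r_i\|\}$. By (A.1) and $\gamma>1$,
$$\|r_i-v_i\|^2\le\|r_i\|^2-r_i^Tv_i\le\Big(\|r_i\|-\frac{\varphi(\|r_i\|)}{2\chi}\Big)^2 .$$
The function $t-\varphi(t)/(2\chi)$ is nonnegative and increasing, so $\|r_i-v_i\|\le M-1/(8\Gamma)$. Moreover,
$$r_i^+=(r_i-v_i)-E_i+2y-y^-+(g_i^+-g_i),$$
where $\|g_i^+-g_i\|\le\|y\|\le\sqrt Z+\omega$ and $\|y^-\|\le2\sqrt Z$. Hence
$$\|r_i^+\|\le M-\frac1{8\Gamma}+5\sqrt Z+4\omega .$$
Take $4\omega\le1/(32\Gamma)$ and use $5\sqrt Z\le1/(32\Gamma)+200\Gamma Z$. Then
$$M^+\le\max\Big\{M-\frac1{16\Gamma},\ \frac14\Big\}+200\Gamma Z .$$

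Define $W=M+\kappa\Psi$ with $\kappa=4\gamma(200\Gamma+1)/\alpha$. The two estimates combine to
$$W^+\le W-\frac{\mathbf 1\{M\ge1/2\}}{16\Gamma}-Z+K\omega^2 .$$
If $W\ge3/4$, then either $M\ge1/2$, or $\kappa\Psi\ge1/4$ and (C.5) bounds $Z$ below by a constant. We can therefore fix $\omega$ so small that $W$ decreases by a constant $c'>0$ whenever $W\ge3/4$, and never increases by more than $1/4$.

Put $j_0=1+\lceil W_1/c'\rceil$. For every $j\ge j_0$, we have $W_j\le1$ on $\mathcal G_{j-1}$, and no user is clipped in round $j$. The hypothesis on $k$ ensures that $k\ge2j_0$ and $k\ge\Psi_1$.

**After the burn-in.** Condition on the noise before round $j_0$, and continue from there with the unclipped iteration. On $\mathcal G_{j_0-1}$, this continuation starts with $\Psi\le1/\kappa$. On $\mathcal G_k$, it agrees with the true run through round $k$. Part (a) gives
$$\mathbb E[Y_k\mathbf 1_{\mathcal G_k}]\le K(e^{-ck}+V).$$

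**The exceptional event.** By smoothness,
$$f(\theta^k)-f^*\le2\big(f(\theta^1)-f^*\big)+L\|\theta^k-\theta^1\|^2 .$$
Since $\|y^j\|\le1+\|\bar E^j\|$, it follows that
$$Y_k\le K\Psi_1+K\Big(\sum_{j\le k}(1+\|\bar E^j\|)\Big)^2,$$
and so $\mathbb EY_k^2\le Kk^4$.

Let $t=\omega^2/(4s^2)$. For small $c$, condition (4.2) gives $t\ge10(d+\log(nk))$. Then (2.1) gives $\mathbb P(\mathcal G_k^c)\le(nk)^{-4}e^{-t/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Y_k\mathbf 1_{\mathcal G_k^c}]\le Kn^{-2}e^{-t/4}\le KV.\qquad\square$$

### C.3 Proof of Proposition 9

Here $y^{k,*}=\theta^k/2$, $v_i=\mathrm{clip}_1(r_i/3)$ and $ds^2=\sigma^2d/n$. Recall that $\bar E^l$ and $(E^l)^\perp$ are independent.

Fix $j$. Form a second, primed run by resampling $\bar E^l$ for $k-j\le l<k$ and keeping all other noise components. Let $\zeta^l$ be the differences of these averages, and put $\zeta=\sum_l\|\zeta^l\|$. Then $\mathbb E\zeta^2\le2j^2V$.

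The update is Lipschitz in the maximum norm over users, with an absolute constant. Hence $\|r_i^l-r_i'^l\|\le K_j\zeta$ for $l\le k$, where $K_j$ depends only on $j$. The inequality
$$\|\mathrm{clip}_1(a)-\mathrm{clip}_1(b)\|\le\min\{1,2/\|a\|\}\,\|a-b\|$$
now gives
$$\|\bar v^l-\bar v'^l\|^2\le K_j^2\zeta^2\cdot\frac1n\sum_i\min\{1,6/\|r_i^l\|\}^2 .$$
The left side is zero for $l\le k-j$.

For $l>k-j$, condition on all noise averages of both runs and on all noise before round $l-1$. By (3.2), $r_i^l$ is then Gaussian with covariance $(1-1/n)s^2I$. The conditional mean of $e^{-\|r_i^l\|^2}$ is therefore at most $(1+s^2)^{-d/2}\le(1+ds^2)^{-1/2}$. It follows that $\mathbb E\|\bar v^l-\bar v'^l\|^2=o(V)$ as $ds^2\to\infty$, uniformly in $n$, $d$ and $k$.

Thus the two direction errors in round $k$ differ by $(\eta/2)\sum_l\zeta^l$, plus a term of mean square $o(V)$. The two errors have the same law, and they are independent given the shared noise. Hence
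$$2\,\mathbb E\|y^k-y^{k,*}\|^2\ge(1-o(1))\,\frac{\eta^2}4\cdot2jV .$$
Take $j>8B/\eta^2$ and then $x_0$ large. □

## D Proofs of the Privacy Results

### D.1 Proof of Proposition 11

Use the parameters of Proposition 9 with $d=1$ and $\theta^1=0$. In one dataset, all losses are $\theta^2/2$. In the other, user 1 has loss $(\theta-T^{3/4})^2/2$. The minimizers $\theta^*$ are $0$ and $T^{3/4}/n$.

In both cases $\mu=1$, $\Psi_1=O(1)$ and $s^2=\sigma_0^2/T$, and the initial gradients are at most $T^{3/4}$. For large $T$, Theorem 8(b) applies with $k=T$ and gives
$$\mathbb E(\theta^T-\theta^*)^2=O(T/n^2).$$
The squared distance between the minimizers is $T^{3/2}/n^2$. By Markov's inequality, choosing the nearer minimizer identifies the dataset with error probability $O(T^{-1/2})$. No fixed GDP parameter allows this. □

### D.2 Proof of Theorem 12

We absorb the change of data into shifts of the noise, in the spirit of [8], and spread the shifts over all users.

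Let $D$ and $D'$ differ at user 1, and mark the run on $D'$ by primes. Put $\pi_i=\mathbf 1\{i=1\}-1/n$. Let $w^k$ be a vector determined by $E^1,\dots,E^{k-1}$, and put $x^k=\sum_{j\le k}w^j$. Drive the primed run by the noise $E_i^k+b_i^k$, where
$$b_i^k=\pi_iw^k-(v_i'^k-v_i^k).$$
Then $\widetilde y_i'^k=\widetilde y_i^k+\pi_iw^k$. Since $\sum_i\pi_i=0$, the two runs have the same broadcasts, and
$$\lambda_i'^k=\lambda_i^k+\rho\pi_ix^k .$$

The shift $b^k$ depends only on earlier noise. The map $E\mapsto E+b$ can be inverted round by round, so $b^k$ is also a function of the earlier shifted noise.

Suppose that $\|b_i^k\|\le CB_k/n$ always. Then the laws of $E$ and $E+b$ are the two output laws of an adaptive composition of Gaussian mechanisms with ratios at most $B_k/\sigma$. The broadcasts on $D'$ and on $D$ arise from these laws by the same post-processing. By Lemma 2, they are $\nu$-GDP with
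$$\nu^2=\sum_{k=1}^TB_k^2/\sigma^2 .$$

**Part (a).** Take $w^k=v_1'^k-v_1^k$. Then $\|w^k\|\le2C$ and $b_1^k=-w^k/n$. Clipping is nonexpansive, so for $i\ne1$,
$$\|b_i^k\|\le\frac{\|w^k\|+\|x^{k-1}\|}n\le\frac{2Ck}n .$$
We may take $B_k=2k$, which gives $\nu\le2T^{3/2}/\sigma$.

**Part (b).** Let $\mathcal G$ be the event that $\|E_i^k\|\le\omega$ for all $i$ and all $k\le T$. By (2.1), $\mathbb P(\mathcal G)\ge1-p$.

Consider the unclipped iteration on $\mathcal G$. Put $u_i^k=(A_i^k)^{-1}g_i^k+E_i^k$, so that $\|u_i^k\|\le U:=C_1/\gamma+\omega$. By (3.2),
$$z^k=\tfrac12\big(I+R(2J^k-I)\big)z^{k-1}+Ru^k .$$
The operator acting on $z^{k-1}$ has norm at most $1-1/\tau$. Hence $\|y^k\|\le|z^k|\le\tau U$. For a single user,
$$z_i^k=(I-J_i^k)z_i^{k-1}-u_i^k+2y^k-y^{k-1},$$
which gives $\|z_i^k\|\le4(\Gamma/\rho)\tau U$. Therefore
$$\|r_i^k\|\le C_1+4\Gamma\tau U\le C_2 .$$
On $\mathcal G$, the algorithm thus equals the unclipped iteration for every dataset.

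Now couple the two unclipped iterations. Define
$$a^k=(A_1'^k)^{-1}(g_1'^k-g_1^k)+\big((A_1'^k)^{-1}-(A_1^k)^{-1}\big)r_1^k,$$
where the primed gradient and matrix are evaluated at the broadcasts of the run on $D$. On $\mathcal G$,
$$\|a^k\|\le\frac{C_1}{\gamma m}+\frac{\Delta_HC_2}{\gamma^2m}\le C .$$
We have $v_1'^k-v_1^k=a^k-\pi_1J_1'^kx^{k-1}$, and $v_i'^k-v_i^k=J_i^kx^{k-1}/n$ for $i\ne1$. The choice $w^k=a^k-J_1'^kx^{k-1}$ gives
$$x^k=(I-J_1'^k)x^{k-1}+a^k,\qquad b_1^k=-\frac{a^k}n,\qquad b_i^k=-\frac{a^k+(J_i^k-J_1'^k)x^{k-1}}n\quad(i\ne1).$$

Define the shifts on the whole probability space by these formulas, with $\mathrm{clip}_C(a^k)$ in place of $a^k$. They still depend only on earlier noise, and the broadcasts still agree on $\mathcal G$.

We now always have $\|x^k\|\le C\Gamma/\rho$ and $\|J_i^k-J_1'^k\|\le\rho/\gamma-\rho/\Gamma$. Hence $\|b_i^k\|\le\chi C/n$, and we may take $B_k=\chi$.

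Let $\mathcal M$ and $\mathcal M_0$ denote the broadcasts of the algorithm and of the unclipped iteration. For measurable $S$,
$$\begin{aligned}
\mathbb P(\mathcal M(D;E)\in S)&\le\mathbb P(\mathcal M_0(D';E+b)\in S)+p\\
&\le e^\varepsilon\,\mathbb P(\mathcal M_0(D';E)\in S)+\delta_\nu(\varepsilon)+p\\
&\le e^\varepsilon\,\mathbb P(\mathcal M(D';E)\in S)+\delta_\nu(\varepsilon)+(1+e^\varepsilon)p.\qquad\square
\end{aligned}$$

### D.3 Proof of Corollary 13

The value $\Psi_1$ is bounded in terms of the fixed quantities. Choose $T=\Theta(\log n)$ beyond the burn-in and with $e^{-cT}\le n^{-2}$. Put
$$\sigma=2T^{3/2}\sqrt{2\log(1.25/\delta)}/\varepsilon .$$
Privacy follows from Theorem 12(a) and Lemma 2. The hypothesis on $n$ implies (4.2), and Theorem 8(b) gives the error bound. □

### D.4 Proof of Corollary 14

By (3.3), $C\le KC_1/(\gamma m)$. Hence
$$\rho^2V\le KTC_1^2\beta^2.\tag{D.1}$$
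With $p=\delta/8$, the last hypothesis gives $\gamma\omega\le C_1(1+\gamma/\Delta_H)$. So Theorem 12(b) applies, and privacy follows from Lemma 2. The choice of $T$ ensures Assumption 4(c).

It remains to bound the excess loss of the unclipped iteration. We work with its filtered run and use a virtual iterate, as in [15]. Let $\theta^*$ be the given minimizer, and put $g_i^*=\nabla f_i(\theta^*)$, $Q=\bar H+\alpha I$ and $F_k=f(\theta^k)-f^*$. Define
$$u^k=\rho y^k+\frac1{n\rho}\sum_iH_i(\lambda_i^k-g_i^*),\qquad w^k=\theta^k-\theta^*-\eta Q^{-1}u^{k-1}.$$
Average the identity $A_i\widetilde y_i^k=r_i^k+A_i\xi_i^k$ over the users, and substitute $\widetilde y_i^k=y^k+(\lambda_i^k-\lambda_i^{k-1})/\rho$. This gives
$$w^{k+1}=w^k-\eta Q^{-1}\Big(\bar g^k+\frac1n\sum_iA_i\xi_i^k\Big).$$

Convexity and smoothness give $(\bar g^k)^T(\theta^k-\theta^*)\ge F_k$ and $|g^k-g^*|^2\le2LF_k$. We also have $\lambda^{k-1}-g^*=(g^k-g^*)^\perp-e^k$ and $|r^k|^2\le\Gamma P_k$. With (C.1), these facts yield
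$$\|\bar g^k\|^2\le K\rho Z_k,\qquad\|u^{k-1}\|^2\le K(\rho Z_k+LF_k).$$
By Young's inequality and $\eta L\le\rho$,
$$\frac{2\eta^2}\alpha\|u^{k-1}\|\,\|\bar g^k\|\le\eta F_k+K\eta^2Z_k .$$
Write $\|w\|_Q^2=w^TQw$. Expanding the square and using Lemma 6,
$$\mathbb E\|w^{k+1}\|_Q^2\le\mathbb E\|w^k\|_Q^2-\eta\,\mathbb EF_k+K\eta^2(\mathbb EZ_k+\rho V).$$

Put $h=\eta/\rho$. Then $\|w^1\|_Q^2/\eta$ and $\eta\Psi_1$ are both at most $K(B^2/h+hC_1^2)$. Summing over $k$ and using (C.4) and (D.1),
$$\frac1T\sum_{k=1}^T\mathbb EF_k\le K\Big(\frac{B^2}{hT}+\frac{hC_1^2}T+hTC_1^2\beta^2\Big).$$
Since $hT=B/(C_1\beta)$ and $T\ge1/\beta$, each term in the parentheses is at most $C_1B\beta$. Jensen's inequality gives the bound for the averaged model, and the algorithm agrees with the unclipped iteration on $\mathcal G$. □
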